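# Constraint Value Complexity of Stochastic Equality-Constrained Optimization under Strong LICQ: A Transition Between Six and Nine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples of the constraint values are needed to find an $\epsilon$-KKT point of a nonconvex problem with a stochastic objective and a fixed number $m$ of stochastic equality constraints. We assume bounded variances, mean-square smoothness, a bounded objective gradient and strong LICQ, and we allow a sample to be evaluated at several points. The best previous bound is $\mathcal O(\epsilon^{-3})$ for both gradient and constraint value evaluations. We show that the answer depends on $m$. For $m\le6$, a new method uses $\tilde{\mathcal O}(\epsilon^{-3})$ gradients and only $\tilde{\mathcal O}(\epsilon^{-2})$ constraint values, and both counts are optimal up to logarithms. For $m\ge9$, every randomized method that uses $\tilde{\mathcal O}(\epsilon^{-3})$ gradients needs $\tilde\Omega(\epsilon^{-3})$ constraint values. We also bound the whole trade-off between the two counts: for $m\ge7$, our upper bound for $m$ constraints has the exponents of our lower bound for $m+2$ constraints. In particular, for every fixed $m$, $\tilde{\mathcal O}(\epsilon^{-2})$ values and $o(\epsilon^{-10/3})$ gradients suffice, and no gradient exponent below $10/3$ works for all $m$. At gradient cost $\tilde{\mathcal O}(\epsilon^{-3})$, the cases $m=7,8$ remain open.

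## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E_\xi[C(x;\xi)]=\mathbf 0, \tag{1.1}
$$

where $F(\cdot;\xi):\mathbb R^n\to\mathbb R$ and $C(\cdot;\xi):\mathbb R^n\to\mathbb R^m$ are continuously differentiable and need not be convex. A typical example is fitting a large model subject to a few fairness or moment conditions, so that $n$ is large and $m$ is small.

Several groups have reduced the oracle complexity of (1.1). For the inequality-constrained analogue, Boob et al. [5] obtain $\mathcal O(\epsilon^{-6})$. Under a non-singularity condition, Li et al. [13], Alacaoglu and Wright [2] and Cui et al. [9] reach order $\epsilon^{-5}$, up to logarithms. Our starting point is the exact penalty method of Cui, Shi, Wang and Xiao [7], which counts the oracles separately. Under a strong linear independence constraint qualification (LICQ), it uses $\mathcal O(\epsilon^{-3})$ stochastic gradients and $\mathcal O(\epsilon^{-5})$ stochastic constraint values. The same authors later reduce the second count to $\mathcal O(\epsilon^{-3})$ with Fletcher's augmented Lagrangian, assuming also Lipschitz Hessians [8].

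On the side of lower bounds, Arjevani et al. [4] show that $\Omega(\epsilon^{-3})$ gradients are needed even without constraints. Estimating an unknown right-hand side takes $\Omega(\epsilon^{-2})$ constraint values; see [1] for bounds of this kind in the convex setting. The gradient exponent is therefore settled, while the value exponent lies between 2 and 3. The question is whether a method must keep measuring the constraints accurately as it moves, or whether the cost of about one accurate measurement is enough.

### 1.1 Contributions

Let $N_g$ count stochastic gradients of the objective and constraints, and let $N_c$ count stochastic constraint values. The following results hold for fixed $m$, under Assumptions 1.1–1.3, in the oracle model of Section 1.2.

- **At most six constraints.** One method attains $N_g=\tilde{\mathcal O}(\epsilon^{-3})$ and $N_c=\tilde{\mathcal O}(\epsilon^{-2})$ together. Up to logarithms, it solves (1.1) with as many values as are needed to test one point for feasibility.
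- **At least nine constraints.** Every method with $N_g=\mathcal O(\epsilon^{-3})$ has $N_c=\Omega(\epsilon^{-3})$, and likewise with logarithmic factors. The hard instances have Lipschitz Hessians, so the bound also applies under the additional smoothness used in [8].
- **The trade-off.** Theorems 4.1 and 5.1 bound from both sides how many values can be saved by spending more gradients. Their exponents agree after a shift of $m$ by two.

| Result | Range | $N_g$ | $N_c$ |
|---|---|---|---|
| [7] | all $m$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-5})$ |
| [8], Lipschitz Hessians | all $m$ | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-3})$ |
| Theorem 4.1 | $m\le6$ | $\tilde{\mathcal O}(\epsilon^{-3})$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Theorem 4.1 | $m\ge7$ | $\tilde{\mathcal O}(\epsilon^{-3}s^{m-6})$ | $\tilde{\mathcal O}(\epsilon^{-3}s^{-(3m+14)})$ |
| Theorem 5.1 (at least one bound holds) | $m\ge9$ | $\Omega(\epsilon^{-3}s^{m-8})$ | $\Omega(\epsilon^{-3}s^{-(3m+8)})$ |

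Table 1: Oracle complexity under strong LICQ (see Remark 1.1 for the different forms of this condition). The parameter $s$ ranges from 1 up to the value at which the last column becomes $\epsilon^{-2}$.

Several ingredients are borrowed. The method uses gradient projection with restoration [15], SPIDER estimators [10], robust mean estimation [12, 14] and stratified quadrature [11]. Integrating sampled derivatives along a segment appears, one order higher, in [3]. The lower bound uses hidden directions behind a bounded change of variables [6] and Bernoulli masking of gradients [4]. To our knowledge, the recursive search over constraint levels, the hard instance and the dependence on $m$ are new.

### 1.2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\nabla c(x)\in\mathbb R^{n\times m}$ for the transposed Jacobian. The initial point is $0$, and $L\ge1$ is a known constant. The symbols $\lesssim$, $\asymp$, $\mathcal O$ and $\Omega$ hide constants that depend only on $m$ and $L$. A tilde also hides powers of $\log(1/(\epsilon\delta))$, where $\delta$ is the failure probability. No constant depends on $n$.

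**Definition 1.1.** A point $x$ is an *$\epsilon$-KKT point* of (1.1) if $\min_\lambda\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ and $\|c(x)\|\le\epsilon$.

**Assumption 1.1.** We have $f(0)-\inf f\le L$, $\|c(0)\|\le L$, and $\|\nabla f(x)\|\le L$ for all $x$.

**Assumption 1.2.** The maps $\nabla F$, $\nabla C$ and $C$ are unbiased for $\nabla f$, $\nabla c$ and $c$. If $Y$ is any of these three maps, then for all $x,y$,

$$
\mathbb E\|Y(x;\xi)-\mathbb EY(x;\xi)\|^2\le L^2,\qquad \mathbb E\|Y(x;\xi)-Y(y;\xi)\|^2\le L^2\|x-y\|^2 .
$$

**Assumption 1.3.** For all $x$ and $\lambda$, we have $\|\nabla c(x)\lambda\|\ge\|\lambda\|/L$.

The oracle holds independent samples $\xi_1,\xi_2,\dots$. A call specifies a point $x$ and an index $t$, which may have been used before. A *gradient call* returns $\nabla F(x;\xi_t)$ or $\nabla C(x;\xi_t)$. A *value call* returns $C(x;\xi_t)$. Every call is counted.

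**Remark 1.1.** Assumption 1.2 is the noise model of [7]. Assumption 1.3 is the strong LICQ of [8], imposed on $\mathbb R^n$. It is more demanding than the condition in [7], which concerns sampled Jacobians at outer iterates only. The methods of [7, 8] evaluate each sample at two points, whereas ours evaluates some samples at many points.

### 1.3 Outline

Section 2 presents the outer method and Section 3 its recursive subroutine. Section 4 derives the upper bounds, and Section 5 proves the lower bounds. Section 6 concludes. Two technical proofs are placed in the appendices.

## 2 A level-sweeping method for stochastic equality-constrained optimization

Call $c(x)$ the *level* of $x$. Gradient calls determine differences of levels, so value calls are needed only to locate the level zero. Our method locates it roughly, to an accuracy $r$ much larger than $\epsilon$. It then tries to compute a stationary point for every level in a cube of radius $r$, using gradients alone. We call this a *sweep*. A sweep that fails lowers the objective substantially. After a sweep that succeeds, a few accurate measurements select the right candidate.

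We first collect the estimation tools. Suppose that a random vector has variance at most $V$. Then $\mathcal O((1+V/e^2)\log(1/\delta'))$ independent copies give an estimate within $e$ of its mean with probability $1-\delta'$ [12, 14]. One forms several batch means and takes a *majority point*: a batch mean within $2e/3$ of more than half of the batch means. If more than half lie within $e/3$ of the true mean, a majority point exists and has error at most $e$. For matrices we use the Frobenius norm, which is within a factor $\sqrt m$ of the spectral norm.

Every estimate below uses fresh samples and has failure probability at most $\delta'$, a small constant times $\delta\epsilon^2$. We call an estimate *accurate* if it meets its requested tolerance.

**Lemma 2.1.** *Under Assumption 1.2, for $e\in(0,1]$, the difference $c(y)-c(x)$ can be estimated within $e$ using $\tilde{\mathcal O}((1+\|y-x\|^{4/3})e^{-2})$ gradient calls.*

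*Proof.* Put $d=y-x$ and $q=\max\{1,\lceil\|d\|^{4/3}\rceil\}$. Draw one sample $\xi$ and independent uniform points $t_i\in((i-1)/q,i/q)$, and set

$$
Z=\frac1q\sum_{i=1}^q\nabla C(x+t_id;\xi)^\top d .
$$

Then $\mathbb E[Z\mid\xi]=C(y;\xi)-C(x;\xi)$, which has mean $c(y)-c(x)$ and variance at most $4L^2$. Given $\xi$, the summands are independent. Comparing each with its value at the left end of its interval gives

$$
\mathbb E\|Z-\mathbb E[Z\mid\xi]\|^2\le q\cdot\frac{\|d\|^2}{q^2}\cdot\frac{L^2\|d\|^2}{q^2}\le L^2 .
$$

So $Z$ costs $q$ calls and has variance at most $5L^2$. Apply robust mean estimation to $Z$. ∎

This lemma explains the number six. Variance-reduced descent along a path of length $D$ costs about $D\epsilon^{-2}$ calls. Recovering the change of level within $r$ costs $D^{4/3}r^{-2}$ calls, which is no larger as long as $D\le(r/\epsilon)^6$. A cube of radius $r$ contains about $(r/\epsilon)^m$ levels at spacing $\epsilon$, and examining one costs about $\epsilon^{-2}$ calls. The descent thus pays for a sweep when $m\le6$.

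To change the level by a vector $d$, we estimate $\nabla c(x)$ within $e\le1/(2L)$ by a matrix $\hat G$ and take the step

$$
x^+=x+(\hat G^\top)^\dagger d. \tag{2.1}
$$

The singular values of $\hat G$ are at least $1/(2L)$, and $\nabla c$ is $L$-Lipschitz. Hence

$$
\|x^+-x\|\le2L\|d\|,\qquad\|c(x^+)-c(x)-d\|\le2Le\|d\|+2L^3\|d\|^2. \tag{2.2}
$$

We now fix the parameters. Let $\mu=\max\{m,6\}$ and $\gamma=(3\mu+6)/4$. For an integer depth $k\ge0$ with $2^{\gamma k}\le1/\epsilon$, set

$$
\eta=\frac1{k+2},\qquad r_0=\frac{\eta\epsilon}{K},\qquad r_j=2(1-\eta)r_{j-1},\qquad D_j=2^{\gamma j},\qquad\kappa=2^{(\mu-6)k/4}. \tag{2.3}
$$

Here $K$ is a sufficiently large constant depending on $m$ and $L$. It is chosen last: the constants in $\lesssim$ do not depend on it, although those in $\mathcal O$ may. For $0\le j\le k$ we have

$$
2^jr_0/3\le r_j\le2^jr_0\le\eta/K. \tag{2.4}
$$

**Lemma 2.2.** *Suppose that Assumptions 1.2–1.3 hold and that a bound $\|c(x)\|\le a\le L$ is known. If all estimates are accurate, we can compute $x'$ with $\|c(x')\|\le r_k$ and $\|x'-x\|\lesssim a$, using $\tilde{\mathcal O}(r_k^{-2})$ value calls and $\tilde{\mathcal O}(1)$ gradient calls.*

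*Proof.* Let $t=1/(64L^4)$. While $a>r_k$, estimate $c(x)$ within $a/8$ by $\hat c$, and apply (2.1) with $d=-t\hat c$ and $e=1/(32L)$. Since $\|d\|\le2ta$, (2.2) gives

$$
\|c(x^+)\|\le(1-t)a+3ta/8\le(1-t/2)a .
$$

Replace $x$ by $x^+$ and $a$ by $(1-t/2)a$. The step lengths and the batch sizes form geometric series. ∎

The subroutine $\mathrm{Sweep}_j(x)$ of Section 3 makes no value calls. It returns a point $y$, a length $\ell$, and a flag *success* or *failure*. A successful call also leaves a *record of depth $j$ at $x$*, defined recursively.

- A record of depth $0$ at $x$ is a point $y$ with $\|c(y)-c(x)\|\le r_0$ and $\min_\lambda\|\nabla f(y)+\nabla c(y)\lambda\|\le\epsilon$.
- A record of depth $j\ge1$ at $x$ contains, for each $z\in Z_j:=\{-r_j/2,r_j/2\}^m$, a point $x_z$ and a record of depth $j-1$ at $x_z$, where

$$
\|c(x_z)-c(x)-z\|\le\eta r_{j-1}/2. \tag{2.5}
$$

**Algorithm 2.1** (Level-sweeping method)

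**Input:** depth $k$ and the parameters (2.3). Set $x=0$ and $a=L$.

1. **Step (a).** Replace $x$ by the point $x'$ of Lemma 2.2.
2. **Step (b).** Call $\mathrm{Sweep}_k(x)$. On failure, replace $x$ by the returned point, set $a=\sqrt m\,2^kr_0$, and go to Step (a).
3. **Step (c).** For $j=k,\dots,1$, estimate $c(x)$ within $\eta r_{j-1}/2$ by $\hat c$. Choose $z\in Z_j$ with $z_i\hat c_i\le0$ for all $i$, and pass from $x$ and its record to $x_z$ and its record.

**Output:** the point stored in the final record of depth $0$.

## 3 A recursive algorithm for the sweeping subproblems

The base of the recursion is a short run of normalized projected gradient descent with SPIDER estimators. The procedure and the proof of the next lemma are given in Appendix A.

**Lemma 3.1.** *Under Assumptions 1.1–1.3, there is a procedure $\mathrm{Sweep}_0(x)$ that makes $\tilde{\mathcal O}(\epsilon^{-2})$ gradient calls and, with probability at least $1-\delta'$, returns $y$ and $\ell$ with*

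$$
\|y-x\|\le\ell\le1,\qquad\|c(y)-c(x)\|\le r_0,\qquad f(y)\le f(x)-\epsilon\ell/4 .
$$

*On this event, failure implies $\ell=1$, and success implies that $y$ is a record of depth $0$ at $x$.*

We count one run of $\mathrm{Sweep}_0$ as one estimate, which is accurate when these conclusions hold.

At depth $j$ we visit the $2^m$ subcubes in turn and carry the current point from one to the next. The call is abandoned once its path has length $D_j$. If it succeeds after only a short path, the decrease may not pay for the changes of level, so we return to the starting point and keep only the record.

**Algorithm 3.1** $\mathrm{Sweep}_j(x)$ for $j\ge1$

1. Set $y=x$ and $\ell=0$.
2. For each $z\in Z_j$, repeat the following *pass* until the inner call succeeds.
   - (a) Estimate $c(y)-c(x)$ within $\eta r_{j-1}/4$ by $\hat\Delta$, using Lemma 2.1. Obtain $x_z$ from $y$ by (2.1), with $d=z-\hat\Delta$ and $e=\eta/K$.
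   - (b) Call $\mathrm{Sweep}_{j-1}(x_z)$, which returns $y'$ and $\ell'$. Set $\ell\leftarrow\ell+\|x_z-y\|+\ell'$ and then $y\leftarrow y'$.
   - (c) If $\ell\ge D_j$, return $(y,\ell,\text{failure})$.
3. Store, for each $z$, the last point $x_z$ and its record.
4. If $\ell<2^j$, return $(x,0,\text{success})$. Otherwise return $(y,\ell,\text{success})$.

Let $\bar\ell$ denote the value of $\ell$ after the last pass, before any reset in line 4.

**Lemma 3.2.** *Suppose that Assumptions 1.1–1.3 hold and all estimates are accurate. For $0\le j\le k$, the output of $\mathrm{Sweep}_j(x)$ satisfies:*

1. *$\|y-x\|\le\ell\le2D_j$, and $\ell\ge D_j$ on failure;*
2. *$\|c(y)-c(x)\|_\infty\le2^jr_0$;*
3. *$f(y)\le f(x)-\epsilon\ell/8$;*
4. *on success, the stored points form a record of depth $j$ at $x$.*

*For $j\ge1$, we also have $\bar\ell\le2D_j$, and the number of passes is at most $2^m+\bar\ell/D_{j-1}\lesssim1$.*

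*Proof.* We use induction on $j$, with statement 3 in the sharper form

$$
f(y)\le f(x)-(\epsilon/4-K_1jr_0)\,\ell, \tag{3.1}
$$

where $K_1$ depends only on $m$ and $L$. This implies statement 3 when $K\ge8K_1$. Lemma 3.1 gives the case $j=0$.

Let $j\ge1$, and suppose that statement 2 holds for the current $y$ at the start of a pass, as it does initially. Then $\|d\|\lesssim2^jr_0$. By (2.2) and (2.4),

$$
\|x_z-y\|\lesssim2^jr_0,\qquad\|c(x_z)-c(y)-d\|\lesssim(\eta/K)\,2^jr_0 .
$$

For large $K$, the first quantity is at most $1$ and the second is at most $\eta r_{j-1}/4$. This proves (2.5), and hence statement 4. It also gives

$$
\|c(x_z)-c(x)\|_\infty\le r_j/2+\eta r_{j-1}/2\le r_{j-1}\le2^{j-1}r_0 .
$$

The inner call changes the level by at most $2^{j-1}r_0$ in the same norm. So statement 2 holds after the pass.

The triangle inequality gives $\|y-x\|\le\ell$ throughout. A pass starts with $\ell<D_j$ and adds at most $1+2D_{j-1}\le D_j$. This proves statement 1 and $\bar\ell\le2D_j$. At most $2^m$ inner calls succeed, and each one that fails adds at least $D_{j-1}$ to $\ell$. This bounds the number of passes.

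The steps in line 2(a) therefore have total length $\lesssim2^jr_0$. Since $f$ is $L$-Lipschitz, summing (3.1) over the inner calls gives, after the last pass,

$$
f(y)\le f(x)-\big(\epsilon/4-K_1(j-1)r_0\big)\bar\ell+K_12^jr_0
$$

for a suitable $K_1$ independent of $j$ and $K$. If $\bar\ell\ge2^j$, which includes every failure, then (3.1) follows. Otherwise the call returns $y=x$ and $\ell=0$, and (3.1) is trivial. ∎

**Lemma 3.3.** *Under the conditions of Lemma 3.2, $\mathrm{Sweep}_k$ makes $\tilde{\mathcal O}(\kappa D_k\epsilon^{-2})$ gradient calls.*

*Proof.* Define $\psi(\ell)=\ell\min\{\ell^{1/3},\kappa\}$. Since $\psi(\ell)/\ell$ is nondecreasing, $\psi$ is nondecreasing and superadditive. The choice of $\gamma$ gives

$$
\gamma/3-2=\mu-\gamma=(\mu-6)/4 .
$$

By Lemma 2.1, line 2(a) at depth $j$ costs $\tilde{\mathcal O}(\epsilon^{-2}(1+4^{-j}\bar\ell^{4/3}))$ calls. Because $\bar\ell\le2D_j$ and $4^{-j}D_j^{1/3}\le\kappa$, we have $4^{-j}\bar\ell^{4/3}\le2\psi(\bar\ell)$. Hence there is a unit $U=\tilde{\mathcal O}(\epsilon^{-2})$ such that $\mathrm{Sweep}_0$ costs at most $U$, and all executions of line 2(a) in one call together cost at most $U(1+\psi(\bar\ell))$.

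We claim that a call of depth $j$ returning the length $\ell$ costs at most $U(A_j+B_j\ell+j\psi(\ell))$, where $A_0=1$, $B_0=0$ and

$$
B_j=B_{j-1}+\frac{A_{j-1}}{D_{j-1}},\qquad A_j=2^\mu A_{j-1}+1+2^jB_j+j2^{4j/3}. \tag{3.2}
$$

Indeed, there are at most $2^\mu+\bar\ell/D_{j-1}$ inner calls, and their returned lengths sum to at most $\bar\ell$. By induction, the cost divided by $U$ is at most

$$
2^\mu A_{j-1}+1+B_j\bar\ell+j\psi(\bar\ell).
$$

Either $\ell=\bar\ell$ or $\bar\ell<2^j$, and the claim follows in both cases.

The sequence $\alpha_j=2^{-\mu j}A_j$ is nondecreasing, so $B_j\le j\alpha_{j-1}2^{(\mu-\gamma)j}$. Substituting this into (3.2) yields

$$
\alpha_j\le\big(1+j2^{(1-\gamma)j}\big)\alpha_{j-1}+(1+j2^{4j/3})2^{-\mu j}.
$$

Since $\gamma,\mu\ge6$, the sequence $\alpha_j$ is bounded. Thus $A_k\lesssim2^{\mu k}=\kappa D_k$ and $B_k\lesssim k\kappa$. Finally, $\ell\le2D_k$ and $\psi(\ell)\le\kappa\ell$, so the cost is $\lesssim(k+1)\kappa D_kU$. ∎

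## 4 Complexity analysis for the level-sweeping method

Suppose first that all estimates made by Algorithm 2.1 are accurate.

*Number of sweeps.* The first execution of Step (a) raises $f$ by $\lesssim1$. A failed sweep lowers $f$ by at least $\epsilon D_k/8$. It returns a point with $\|c\|_\infty\le r_k+2^kr_0\le 2^{k+1}r_0$. Lemma 2.2 is applied to this point with the known bound $2a=\sqrt m\,2^{k+1}r_0\le L$; that is, after a failed sweep Step (a) starts from twice the stored value of $a$. This raises $f$ by $\lesssim2^kr_0$, which is at most $\epsilon D_k/16$ for large $K$. Each failed round therefore lowers $f$ by at least $\epsilon D_k/16$. Since $D_k\le1/\epsilon$, the number of sweeps is $\lesssim1/(\epsilon D_k)$.

*Correctness.* Step (c) starts with $\|c(x)\|_\infty\le r_k$. Suppose that $\|c(x)\|_\infty\le r_j$ at depth $j$. If $z_ic_i(x)\le0$, then $|c_i(x)+z_i|\le r_j/2$. Otherwise $|c_i(x)|$ is at most the estimation error $\eta r_{j-1}/2$. With (2.5), both cases give

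$$
\|c(x_z)\|_\infty\le r_j/2+\eta r_{j-1}=r_{j-1}.
$$

By induction, the output $y$ satisfies $\|c(y)\|\le(\sqrt m+1)r_0\le\epsilon$. It is a record of depth $0$, so it is an $\epsilon$-KKT point.

*Oracle calls.* Lemma 3.3 bounds the gradient calls per sweep. Step (a) uses $\tilde{\mathcal O}(4^{-k}\epsilon^{-2})$ value calls each time, and Step (c) uses $\tilde{\mathcal O}(\epsilon^{-2})$ in total. Therefore

$$
N_g=\tilde{\mathcal O}(\kappa\epsilon^{-3}),\qquad N_c=\tilde{\mathcal O}\big(4^{-k}D_k^{-1}\epsilon^{-3}+\epsilon^{-2}\big). \tag{4.1}
$$

*Probability.* The argument of Lemma 3.3 with a constant in place of $U$ counts estimates instead of calls. It shows that an accurate run makes $\mathcal O(\epsilon^{-2})$ estimates, since $\kappa\le D_k^{1/3}\le\epsilon^{-1/3}$. Until its first inaccurate estimate, any run is a prefix of an accurate run. Each estimate fails with conditional probability at most $\delta'$, so all are accurate with probability at least $1-\delta$. We stop the algorithm if it exceeds the budgets (4.1), which makes those budgets deterministic.

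Taking $k=\lfloor4\log_2s\rfloor$ gives $\kappa\asymp s^{\mu-6}$, $D_k\le s^{3\mu+6}$ and $4^kD_k\asymp s^{3\mu+14}$. We have proved the following theorem.

**Theorem 4.1.** *Fix $m\ge1$, let $\mu=\max\{m,6\}$, and suppose that Assumptions 1.1–1.3 hold. Let $\epsilon,\delta\in(0,1/2)$ and $1\le s\le\epsilon^{-1/(3\mu+14)}$. With probability at least $1-\delta$, Algorithm 2.1 with $k=\lfloor4\log_2s\rfloor$ returns an $\epsilon$-KKT point, and*

$$
N_g=\tilde{\mathcal O}\big(\epsilon^{-3}s^{\mu-6}\big),\qquad N_c=\tilde{\mathcal O}\big(\epsilon^{-3}s^{-(3\mu+14)}\big).
$$

*In particular, for $m\le6$ the largest $s$ gives $N_g=\tilde{\mathcal O}(\epsilon^{-3})$ and $N_c=\tilde{\mathcal O}(\epsilon^{-2})$.*

**Remark 4.1.** The same bounds hold for the criterion of [7], which asks for a mean squared stationarity residual of at most $\epsilon^2$ and for $\mathbb E\|c(x)\|\le\epsilon$. An accurate run outputs a point of norm $\mathcal O(1/\epsilon)$, so we may replace any larger output by $0$. The two residuals are then always at most $L$ and $\mathcal O(1/\epsilon)$, respectively. It suffices to use the tolerance $\epsilon/2$ and to take $\delta$ to be a small multiple of $\epsilon^2$. Conversely, a point meeting that criterion is a $4\epsilon$-KKT point with probability above $1/2$, so the lower bounds below also apply to it.

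## 5 Lower bounds

Two bounds hold for every $m$, once $L$ is a large enough constant. First, $N_g=\Omega(\epsilon^{-3})$. This follows from [4], whose results include oracles that let the algorithm choose the sample, by adding $m$ new variables constrained to be zero. Second, $N_c=\Omega(\epsilon^{-2})$. Take $F=0$ and $C(x;\xi)=x-\xi$ with $\xi\sim\mathcal N(\pm2\epsilon e_1,I_m)$. Gradient calls reveal nothing, and an $\epsilon$-KKT point identifies the sign.

We now show that these two bounds cannot be attained together when $m\ge9$.

### 5.1 The hard instances

An instance consists of $T$ links. Link $i$ has a hidden direction $v_i$, which must be found, and a hidden offset $R\theta_i$ of the constraint. The direction $v_i$ shows in the objective gradient only when an auxiliary variable lies in a small ball determined by $\theta_i$. An algorithm can estimate $\theta_i$ from values, estimate it from Jacobians, or search for the ball. We make all three options expensive.

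Let $s_0\le s\le\epsilon^{-1/(3m+8)}$, where $s_0$ is a large constant depending on $m$, and set

$$
h=s^{-4},\quad R=\epsilon/h,\quad p=R^2,\quad Q=\lfloor s^{4m}\rfloor,\quad\ell=Q^{3/4},\quad T=\lfloor1/(\epsilon\ell)\rfloor. \tag{5.1}
$$

Then $R\le h\le1\le\ell\le1/\epsilon$. Increasing $s_0$ makes $h$ small and $h\ell$ large.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. In any dimension, put $\chi(v)=\beta(\|v\|)v$. Let $A\ge1$ be an absolute bound on the norm of the Jacobian $\chi'$. We use four more smooth scalar functions:

- $S:\mathbb R\to[0,1]$ is fixed, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $a$ is defined by $a(0)=0$ and $a'(u)=3(1-\beta(2u/h))$. Thus $a=0$ for $|u|\le h/2$, and $a'=3$ for $|u|\ge h$.
- $b$ is defined by $b(0)=0$ and $b'(u)=3\beta(u/h)$. Thus $|b|\le6h$, and $b'=3$ for $|u|\le h$.
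- $P(t)=\ell P_0(t/\ell)$, where $P_0$ is fixed and convex, $P_0=0$ on $(-\infty,5]$, and $P_0'=6A+2$ on $[10,\infty)$.

The variable is $x=(y,z,w_1,\dots,w_T)\in\mathbb R^m\times\mathbb R^m\times(\mathbb R^d)^T$, with $d$ chosen later. The hidden data are independent. Each $v_i$ is a uniformly random standard basis vector of $\mathbb R^d$, and each $\theta_i$ is uniform on the ball of radius $1/(4A)$ about the origin of $\mathbb R^m$. Define

$$
\begin{aligned}
u_i&=10\ell\,v_i^\top\chi\big(w_i/(10\ell)\big),\\
q_i&=\beta(u_i/\ell)\,\beta\Big(3\big\|\big(\beta(u_j/(2\ell))\big)_{j<i}\big\|\Big),\\
\omega_i&=\beta\big(\|\pi(z)-\theta_i\|/(Wh)\big),\qquad\pi(z)=z/\sqrt{1+\|z\|^2}.
\end{aligned}
$$

Here $W\ge3$ is an absolute constant, large enough that $6h\|\nabla\omega_i\|\le1$.

If $|u_i|\le2\ell$, then every later $q_j$ vanishes near $x$. The functions $q_i$ therefore have disjoint supports. Moreover, $q_i=1$ whenever $|u_i|\le\ell$ and $u_j\ge4\ell$ for all $j<i$.

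A sample $\xi$ consists of independent variables $B_i\sim\mathrm{Bernoulli}(p)$ and *coins* $\zeta_{it}\in\{-1,1\}^m$, for $i\le T$ and $t\le Q$. Each coin has independent coordinates and mean $R\theta_i/\sqrt Q$. The sample functions are

$$
\begin{aligned}
F(x;\xi)&=R\sqrt{1+\|z\|^2}-\chi(z)^\top\chi(y)+\epsilon\sum_{i=1}^T\Big(P(\|w_i\|)-a(u_i)-\frac{B_i}p\,q_i\,\omega_i\,b(u_i)\Big),\\
C(x;\xi)&=y-\frac1{\sqrt Q}\sum_{i=1}^T\sum_{t=1}^Q\zeta_{it}\,S(Qq_i-t+1).
\end{aligned} \tag{5.2}
$$

The objective $f$ is obtained by replacing $B_i/p$ with $1$. The constraint is

$$
c(x)=y-R\sum_{i=1}^T\theta_i\bar S(q_i),\qquad\bar S(q)=\frac1Q\sum_{t=1}^QS(Qq-t+1), \tag{5.3}
$$

where $\bar S(0)=0$, $\bar S(1)=1$ and $|\bar S'|\lesssim1$. The next lemma is proved in Appendix B.

**Lemma 5.1.** *For all hidden data, (5.2) satisfies Assumptions 1.1–1.3 with a constant $L$ depending only on $m$. The Hessians of $f$ and $c$ are $L$-Lipschitz, and $\|\nabla q_i\|\lesssim1/\ell$.*

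**Lemma 5.2.** *Every $\epsilon$-KKT point of (5.2) has $u_i\ge4\ell$ for all $i$.*

*Proof.* Let $\lambda$ be a multiplier with residual at most $\epsilon$. The $y$-block of the residual is $\nabla_yf+\lambda$, so $\|\lambda\|\lesssim1$.

In the $w$-blocks, $\nabla c\,\lambda$ has norm $\lesssim R/\ell=\epsilon/(h\ell)$. The terms of $\nabla f$ that contain some $\nabla q_j$ have norm $\lesssim\epsilon h/\ell$. For large $s_0$, these two contributions total at most $\epsilon/2$. So for each $i$,

$$
\Big\|P'(\|w_i\|)\frac{w_i}{\|w_i\|}-g_i\nabla u_i\Big\|\le\frac32,\qquad g_i:=a'(u_i)+q_i\omega_ib'(u_i)\in[0,6], \tag{5.4}
$$

where the first term is zero at $w_i=0$. Since $\|\nabla u_i\|\le A$, this forces $\|w_i\|<10\ell$. Hence $u_i=v_i^\top w_i$ and $\nabla u_i=v_i$.

If $g_i\ge3$, then (5.4) forces $P'(\|w_i\|)>0$, so $\|w_i\|>5\ell$. It also forces the angle between $w_i$ and $v_i$ to be at most $30^\circ$. Therefore

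$$
g_i\ge3\quad\Longrightarrow\quad u_i>4\ell. \tag{5.5}
$$

Suppose that $i$ is the first index with $u_i<4\ell$. By (5.5), $g_i<3$, so $|u_i|<h$. Then $q_i=1$, and feasibility gives $\|y-R\theta_i\|\le\epsilon$. In particular, $\chi(y)=y$. Since $\|b(u_i)\nabla\omega_i\|\le1$, the $z$-block gives

$$
\|R\pi(z)-\chi'(z)^\top y\|\le2\epsilon=2hR .
$$

If $\|z\|\ge1$, the left side is at least $R(2^{-1/2}-1/4-Ah)$, which is impossible for small $h$. So $\|z\|<1$ and $\chi'(z)=I$. It follows that $\|\pi(z)-\theta_i\|\le3h$. Then $\omega_i=1$ and $g_i\ge3$, a contradiction. ∎

### 5.2 The cost of finding the hidden directions

A call at $x$ *belongs to* link $i$ if $q_i(x)\ne0$. Each call belongs to at most one link. A call *opens* link $i$ in either of two cases:

- $|u_i(x)|\ge h/2$;
- it is a call for $\nabla F$ with $q_i(x)\omega_i(x)\ne0$, and its sample has $B_i=1$.

**Lemma 5.3.** *Consider a deterministic algorithm that makes at most $N$ calls. Let $E_i$ be the event that some call opens link $i$ and that, before the first such call, at most $n_g$ gradient calls and $n_c$ value calls belonged to link $i$. Then*

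$$
\mathbb P(E_i)\le\frac{N(40\ell/h)^2}d+(n_g+1)R^2(8AWh)^m+R\sqrt{n_g/Q+n_c}\,.
$$

*Proof.* Condition on the hidden data and all sample components of the other links. Define a reference oracle by replacing $u_i$ with the constant $0$ everywhere in (5.2). Its answers do not involve $v_i$ or $B_i$, and they involve $\theta_i$ only through the coins of link $i$.

The true and reference oracles agree on every call that does not open link $i$, and they agree on whether it belongs to link $i$. To see this, suppose that $|u_i|<h/2$. Then $a(u_i)$, $\beta(u_i/\ell)$ and $\beta(u_i/(2\ell))$ are locally equal to their values at $u_i=0$. The remaining term $B_iq_i\omega_ib(u_i)$ has zero gradient whenever $B_iq_i\omega_i=0$, because $q_i$ and $\omega_i$ are smooth and nonnegative.

Run the algorithm with the reference oracle. Stop at the first call that would exceed one of the limits $n_g,n_c$ for link $i$, and list that call without answering it. Let $E$ be the event that some listed call meets the condition for opening link $i$. The two runs agree up to the first opening call, so $E_i\subseteq E$.

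Let $\mathbb P_0$ be the law under which the coins of link $i$ are fair and everything else is unchanged. Under $\mathbb P_0$, the listed calls are independent of $v_i$, $\theta_i$ and all copies of $B_i$. The vector $10\ell\chi(w_i/(10\ell))$ has norm at most $20\ell$, so at most $(40\ell/h)^2$ of its coordinates have magnitude at least $h/2$. For a fixed $z$, the probability that $\omega_i\ne0$ is at most $(8AWh)^m$. A union bound gives

$$
\mathbb P_0(E)\le N(40\ell/h)^2/d+(n_g+1)\,p\,(8AWh)^m .
$$

It remains to compare the two laws. At any point, at most one of the derivatives $S'(Qq_i-t+1)$ is nonzero. So a gradient call belonging to link $i$ reads at most one of its coins. A value call belonging to link $i$ reads at most $Q$, and other calls read none. The reference run thus reads at most $n_g+Qn_c$ distinct coins of link $i$, however it reuses samples.

Given $\theta_i$, each coin has relative entropy at most $R^2\|\theta_i\|^2/Q\le R^2/Q$ with respect to a fair coin. Condition also on $v_i$ and the copies of $B_i$, so that $E$ is determined by the coins read. The chain rule for relative entropy and Pinsker's inequality give

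$$
\mathbb P(E)\le\mathbb P_0(E)+R\sqrt{n_g/Q+n_c}\,.\qquad∎
$$

**Theorem 5.1.** *Fix $m\ge9$. There are constants $L,\epsilon_0,\kappa_0>0$, depending only on $m$, with the following property. Let $\epsilon\le\epsilon_0$ and $1\le s\le\epsilon^{-1/(3m+8)}$. Suppose that a randomized algorithm makes at most $N_g$ gradient calls and $N_c$ value calls, and returns an $\epsilon$-KKT point with probability at least $1/2$ on every instance, of any dimension, that satisfies Assumptions 1.1–1.3. Then*

$$
N_g\ge\kappa_0\,\epsilon^{-3}s^{m-8}\qquad\text{or}\qquad N_c\ge\kappa_0\,\epsilon^{-3}s^{-(3m+8)} .
$$

*This remains true if the Hessians of $f$ and $c$ are required to be $L$-Lipschitz.*

*Proof.* By decreasing $\epsilon_0$ and $\kappa_0$, it suffices to treat $s\ge s_0$. Suppose that both inequalities fail. Run the algorithm on the random instance (5.2), condition on its internal randomness, and append one gradient call at its output. Set

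$$
n_g=4(N_g+1)/T,\qquad n_c=4N_c/T .
$$

If the output is an $\epsilon$-KKT point, Lemma 5.2 shows that every link is opened. At most $T/4$ links receive more than $n_g$ gradient calls, and at most $T/4$ receive more than $n_c$ value calls. So at least $T/2$ of the events $E_i$ occur. By Markov's inequality, the success probability is at most $2\max_i\mathbb P(E_i)$.

By (5.1), $1/T\asymp\epsilon s^{3m}$, $R^2=\epsilon^2s^8$ and $h^m\asymp1/Q\asymp s^{-4m}$. Hence

$$
n_gR^2h^m\asymp\frac{n_gR^2}Q\asymp(N_g+1)\,\epsilon^3s^{8-m}\le\kappa_0+\epsilon^3,\qquad n_cR^2\asymp N_c\,\epsilon^3s^{3m+8}\le\kappa_0 .
$$

Also $R^2h^m\le\epsilon^2$. Choose $\kappa_0$ and $\epsilon_0$ small, and then $d$ large. Lemma 5.3 gives $\mathbb P(E_i)\le1/8$ for every $i$. The success probability, averaged over the hidden data, is at most $1/4$. This contradicts the hypothesis. ∎

**Corollary 5.2.** *Fix $m$ and a sufficiently large $L$. The following statements hold for finding an $\epsilon$-KKT point with probability at least $1/2$ under Assumptions 1.1–1.3.*

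1. *Subject to $N_g=\tilde{\mathcal O}(\epsilon^{-3})$, the optimal value complexity is $\tilde\Theta(\epsilon^{-2})$ if $m\le6$, and $\tilde\Theta(\epsilon^{-3})$ if $m\ge9$.*
2. *Subject to $N_c=\tilde{\mathcal O}(\epsilon^{-2})$, the gradient count $\tilde{\mathcal O}\big(\epsilon^{-3-\frac{m-6}{3m+14}}\big)$ is sufficient if $m\ge7$, and $\tilde\Omega\big(\epsilon^{-3-\frac{m-8}{3m+8}}\big)$ is necessary if $m\ge9$. Both exponents increase to $10/3$ as $m\to\infty$.*

*Proof.* The upper bounds are Theorem 4.1 at the two endpoints of the range of $s$. The lower bound for $m\le6$ was given at the start of this section. For $m\ge9$ in part 1, apply Theorem 5.1 with $s$ a large power of $\log(1/\epsilon)$, which excludes the first alternative. For part 2, take $s$ to be $\epsilon^{-1/(3m+8)}$ divided by a large power of $\log(1/\epsilon)$, which excludes the second. ∎

For $m\ge9$, taking $s$ to be a large constant shows in the same way that $N_g=\mathcal O(\epsilon^{-3})$ implies $N_c=\Omega(\epsilon^{-3})$.

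## 6 Conclusion

Under mean-square smoothness and strong LICQ, and at the optimal gradient cost, the constraint value complexity of (1.1) has exponent 2 for at most six constraints and exponent 3 for at least nine. With few constraints, gradients can examine every plausible level at no cost in the exponent. With many constraints, repeated accurate measurement cannot be avoided.

We have not located the transition exactly. For $m=7$ and $m=8$, our method reaches $\tilde{\mathcal O}(\epsilon^{-2})$ values with gradient exponents $3+1/35$ and $3+1/19$, and we do not know whether the excess is necessary. The constants in the upper bound grow quickly with $m$, and a record stores on the order of $2^{mk}$ points. The results concern oracle complexity, and we make no claim about practical performance.

## Appendix

### A Proof for Section 3

*Proof of Lemma 3.1.* Let $q=\lceil2L/r_0\rceil$ and $e=1/q$. Start at $y_0=x$. For $i=0,\dots,q-1$, obtain estimates $\hat g$ and $\hat G$ of $\nabla f(y_i)$ and $\nabla c(y_i)$, each within $e$. Let $\hat p$ be the projection of $\hat g$ onto the null space of $\hat G^\top$. If $\|\hat p\|\le\epsilon/2$, return $(y_i,ie,\text{success})$. Otherwise set $y_{i+1}=y_i-e\hat p/\|\hat p\|$. After $q$ steps, return $(y_q,1,\text{failure})$.

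Suppose that these estimates are accurate and that $K$ is large. Each step satisfies

$$
f(y_{i+1})-f(y_i)\le-\frac{e\epsilon}2+\Big(1+\frac L2\Big)e^2\le-\frac{e\epsilon}4,\qquad\|c(y_{i+1})-c(y_i)\|\le\Big(1+\frac L2\Big)e^2\le er_0 .
$$

Summing proves the displayed claims. On success, $\hat p=\hat g+\hat G\lambda$ for some $\lambda$ with $\|\lambda\|\le2L(L+1)$. The true residual is then at most $\epsilon/2+e(1+\|\lambda\|)\le\epsilon$.

To construct the estimates, regard $Y=(\nabla F,\nabla C)$ as a Euclidean vector. One SPIDER estimator [10] starts with the mean of $\mathcal O(q^2)$ samples of $Y(y_0;\xi)$. At step $i$, it adds the mean of $\mathcal O(q)$ fresh samples of $Y(y_i;\xi)-Y(y_{i-1};\xi)$. Its error $M_i$ is a martingale. Put $V=e^2/135$. With suitable constants in the batch sizes, $\mathbb E\|M_0\|^2\le V/2$, and each increment has conditional variance at most $V/(2q)$. Therefore

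$$
X_i=1+\frac{\|M_i\|^2}V+\frac{q-i}{2q}
$$

is a supermartingale with $X_i\ge1$ and $\mathbb EX_0\le2$. If $\|M_i\|>e/3$, then $X_i\ge16$.

Run $\nu=\lceil\log_2(1/\delta')\rceil$ such estimators along the same path, with separate samples, and use a majority point at each step. Given the past, their next increments are independent. The product of their processes $X_i$, stopped when the procedure ends, is thus a nonnegative supermartingale with initial mean at most $2^\nu$. If half of the errors exceed $e/3$ at the same step, the product is at least $4^\nu$. By Ville's maximal inequality, this happens with probability at most $2^{-\nu}\le\delta'$. Otherwise every majority point has error at most $e$. The total cost is $\mathcal O(\nu q^2)=\tilde{\mathcal O}(\epsilon^{-2})$. ∎

### B Proof for Section 5

*Proof of Lemma 5.1.* Derivatives are measured in the multilinear operator norm, and $j\in\{1,2,3\}$. The maps $\chi$, $\pi$, $v\mapsto\beta(\|v\|)$ and $v\mapsto P_0(\|v\|)$ have derivatives of these orders bounded independently of the dimension. Hence $\|\nabla^ju_i\|\lesssim\ell^{1-j}$. The map $w\mapsto(\beta(u_i/(2\ell)))_i$ acts separately on the blocks, so its $j$th derivative is $\lesssim\ell^{-j}$, independently of $T$. The chain rule gives $\|\nabla^jq_i\|\lesssim\ell^{-j}$.

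*The constraints.* At any point, only one link contributes to $C$, so the variance of $C$ is at most $m$. Only one coin contributes to its derivatives. Thus, for every sample,

$$
\|\nabla C\|\lesssim1+Q^{1/2}/\ell\lesssim1,\qquad\|\nabla^2C\|\lesssim Q^{3/2}/\ell^2=1 .
$$

This proves Assumption 1.2 for $C$ and $\nabla C$. By (5.3), $\|\nabla^3c\|\lesssim RQ^2/\ell^3\le1$ and $\|c(0)\|\le R$. The $y$-block of $\nabla c$ is the identity, which gives Assumption 1.3.

*The objective.* We have $f(0)=R$ and $|a(u_i)|\le60\ell$. Since $\epsilon T\ell\le1$, it follows that $f\ge-70$. The first two terms of $F$ have bounded derivatives of orders one to three. The block-separable sum $\epsilon\sum_i(P(\|w_i\|)-a(u_i))$ has gradient $\lesssim\epsilon\sqrt T\le1$. Its derivatives of orders $j=2,3$ are $\lesssim\epsilon h^{1-j}\le1$.

Finally, let $H_i=\epsilon q_i\omega_ib(u_i)$. These functions have disjoint supports, and $\|\nabla^jH_i\|\lesssim\epsilon h^{1-j}\le1$. This completes the bounds on $\nabla f$ and $\nabla^3f$. For the random term $H=\sum_i(B_i/p)H_i$, at every point,

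$$
\mathbb E\|\nabla H\|^2\lesssim\epsilon^2/p=h^2,\qquad\mathbb E\|\nabla^2H\|^2\lesssim R^2/p=1 .
$$

The first estimate bounds the variance of $\nabla F$. Integrating the second along a segment and applying Jensen's inequality gives mean-square smoothness. ∎

## References

[1] V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.

[2] A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. In *AISTATS*, pages 4627–4635, 2024.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In *COLT*, 2020.

[4] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

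[5] D. Boob, Q. Deng, and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Mathematical Programming*, 197:215–279, 2023.

[6] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[7] Y. Cui, Q. Shi, X. Wang, and X. Xiao. An exact penalty method for stochastic equality-constrained optimization. Preprint, November 2025.

[8] Y. Cui, Q. Shi, X. Wang, and X. Xiao. A Fletcher's augmented Lagrangian-based stochastic first-order method for nonconvex equality-constrained optimization. arXiv:2606.28230, 2026.

[9] Y. Cui, X. Wang, and X. Xiao. A two-phase stochastic momentum-based algorithm for nonconvex expectation-constrained optimization. *Journal of Scientific Computing*, 104:16, 2025.

[10] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

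[11] S. Haber. A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20:361–368, 1966.

[12] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17(18):1–40, 2016.

[13] Z. Li, P. Chen, S. Liu, S. Lu, and Y. Xu. Stochastic inexact augmented Lagrangian method for nonconvex expectation constrained optimization. *Computational Optimization and Applications*, 87:117–147, 2024.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] J. B. Rosen. The gradient projection method for nonlinear programming. Part II. Nonlinear constraints. *Journal of the Society for Industrial and Applied Mathematics*, 9:514–532, 1961.
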